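# Graph Laplacian Conditioning reveals Latent Manifold Topology, with a Sharp Two-Thirds Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract:**

We prove that the metric transformation in the Layer Matrix Decomposition (LMD) of a neural network, a quotient of two graph Laplacians, must be polynomially ill-conditioned whenever it changes the homotopy type of the data. Let κ be its spectral condition number, and let τ be the feature size of the input and latent manifolds, measured in edge lengths. Under volume doubling and a Poincaré inequality, every Lipschitz layer with $\kappa\le c\tau^{2/3}$ is a homotopy equivalence. The exponent is optimal: we construct a Lipschitz map that closes the cavity of a spherical shell with $\kappa\le C\tau^{2/3}$. Even for an arbitrary pairing of inputs with latent codes, $\kappa\le c\tau^{1/2}$ forces the two manifolds to be homotopy equivalent. We also show that the best planar latent graph for a $p$-point torus grid, over all weights and pairings, has $\kappa=\Theta(\sqrt p)$.

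**Introduction**

A neural network layer assigns a latent code to each training point. Joining nearby inputs and joining nearby codes gives two graphs on one dataset, with Laplacians $L_{in}$ and $L$. In the LMD of Ng Shyh-Chang, A-Li Luo and Bo Qiu [1, Eqns 6–8], signals pass between these graphs through the metric transformation

$$g=L\,L_{in}^{+}.$$

They note that $g$ being the identity forces equivalent topology, and they use other values of $g$ to model a change of topology. We ask how far from the identity $g$ must then be. We study $g$ itself, before their reshaping matrices are applied.

Consider a dataset $V$ of $p\ge2$ points, with inputs $x_v\in M$ and codes $y_v\in N$. Here $M$ and $N$ are compact subsets of Euclidean spaces. The input graph $A$ and the latent graph $B$ are connected, with symmetric weights $a_{uv},b_{uv}\ge0$. Write

$$E_A(\phi)=\phi^TL_{in}\phi=\tfrac12\sum_{u,v}a_{uv}(\phi_u-\phi_v)^2,\qquad V_M(x,r)=\{v:|x_v-x|\le r\},$$

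and define $E_B$ and $V_N(y,r)$ likewise. Let α and β be the smallest numbers with $E_B\le\alpha E_A$ and $E_A\le\beta E_B$. Then

$$\kappa=\alpha\beta\ge1$$

is the ratio of the extreme non-zero eigenvalues of $g$. The ratio of its extreme non-zero singular values is at least κ.

We use the following assumptions on $A$, and their analogues on $B$, for a fixed $K\ge2$.

1) *Locality.* If $a_{uv}>0$ then $|x_u-x_v|\le1$. Also $\sum_v a_{uv}\le1$ for every $u$.

2) *Doubling.* $0<|V_M(x,2r)|\le K|V_M(x,r)|$ for all $x\in M$ and $r\ge1$.

3) *Poincaré inequality.* For every such ball $Q=V_M(x,r)$ and every $\phi:V\to\mathbb R$,
$$\frac1{|Q|}\sum_{u,v\in Q}|\phi_u-\phi_v|\le Kr\sum_{u\in V_M(x,Kr)}\sum_v a_{uv}|\phi_u-\phi_v|.$$

4) *Resolution.* There is a $K$-Lipschitz retraction from the closed τ-neighborhood of $M$ onto $M$.

For example, a quasi-uniform triangulation of a fixed compact connected smooth $d$-manifold satisfies these after rescaling, with bounded $K$ and $\tau\asymp p^{1/d}$. Non-uniform sampling is also allowed, and $M$ and $N$ may have different dimensions.

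Unless stated otherwise, $C$ and $c$ denote positive constants depending only on $K$. Put $[t]=\min(1,\max(0,t))$. The cutoff $\chi_{x,r}(v)=[\,2-|x_v-x|/r\,]$ equals 1 on $V_M(x,r)$ and vanishes outside $V_M(x,2r)$. By assumptions 1 and 2,

$$E_B(\chi_{x,r})\le\alpha E_A(\chi_{x,r})\le \alpha K|V_M(x,r)|/r^2. \tag{1}$$

An *$r$-net* is a maximal set of points at mutual distances greater than $r$. For $r\ge2$, the $r$-balls about a net cover the space, and by doubling any fixed dilates of them have bounded overlap. Hence a set that occupies at most a fraction θ of every $r$-ball occupies at most a fraction $C\theta$ of every larger ball.

**Theorem 1 (Continuity of encoded memories):** *Let $A$ satisfy assumptions 1–3, and let $B$ satisfy assumption 1. Let $0<\varepsilon<1$, $r\ge C\kappa/\varepsilon$ and $\lambda\ge C\sqrt\beta/\varepsilon$. There is a λ-Lipschitz map $F$ from $M$ into the $\lambda r$-neighborhood of $N$ such that, in every ball $V_M(x,r)$, all but a fraction ε of the points satisfy $|y_v-F(x_v)|\le\lambda r$.*

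Proof: *Step 1: localizing the Laplacian comparison.* We claim that for all $\phi\ge0$ and $\delta>0$,

$$\sum_{u,v}a_{uv}\phi_u^2\Big[\frac{|y_u-y_v|}{\delta}\Big]\le16\beta E_B(\phi)+\frac{9\sqrt\beta}{\delta}\sum_u\phi_u^2. \tag{2}$$

Fix $\ell>0$ and put $z_{uv}=|y_u-y_v|/\ell$. The Gaussian kernel is positive semidefinite, so there are unit vectors $e_v$ with $\langle e_u,e_v\rangle=\exp(-z_{uv}^2/2)$. They satisfy

$$\tfrac12[z_{uv}^2]\le\|e_u-e_v\|^2\le\min(z_{uv}^2,2).$$

For any unit vectors $e_v$, the signal $\Phi_v=\phi_ve_v$ obeys

$$\|\Phi_u-\Phi_v\|^2=(\phi_u-\phi_v)^2+\phi_u\phi_v\|e_u-e_v\|^2,\qquad \phi_u\|e_u-e_v\|\le2\|\Phi_u-\Phi_v\|. \tag{3}$$

The inequality follows from the triangle inequality and $|\phi_u-\phi_v|\le\|\Phi_u-\Phi_v\|$. Apply $E_A\le\beta E_B$ to each coordinate of Φ and use assumption 1 for $B$:

$$\sum_{u,v}a_{uv}\phi_u^2[z_{uv}^2]\le16E_A(\Phi)\le16\beta E_B(\phi)+\frac{8\beta}{\ell^2}\sum_u\phi_u^2.$$

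Since $[\ell z/\delta]\le\ell^2/\delta^2+[z^2]$ for $z\ge0$, the choice $\ell^2=\delta\sqrt\beta$ proves Eqn 2.

*Step 2: concentration on balls.* Assumption 3 extends to vector-valued signals by averaging over one-dimensional projections. Apply it on $Q=V_M(x,s)$ to the vectors $e_v$ with $\ell=\delta$. Bound its right side by Eqn 2 with $\phi=\chi_{x,Ks}$, and then by Eqn 1. This gives

$$\frac1{|Q|^2}\sum_{u,v\in Q}\Big[\frac{|y_u-y_v|}{\delta}\Big]\le C\Big(\frac\kappa s+\frac{s\sqrt\beta}{\delta}\Big). \tag{4}$$

Let $\eta=\varepsilon/(3K^3)$, and let μ be a large constant multiple of $\sqrt\beta/\varepsilon$. For $s\ge r$, use Eqn 4 at radius $3s$ with $\delta=\mu s$. Its right side is at most η. So there is a code $\bar y(x,s)\in N$ such that all but a fraction η of the points of $V_M(x,3s)$ have codes within $\mu s$ of $\bar y(x,s)$.

*Step 3: gluing.* Suppose $|x-x'|\le2s$ and $s'\in\{s,2s\}$. The balls $V_M(x,3s)$ and $V_M(x',3s')$ both contain $V_M(x,s)$, and each has at most $K^3|V_M(x,s)|$ points. Since $2\eta K^3<1$, some point is non-exceptional for both. Thus $|\bar y(x,s)-\bar y(x',s')|\le3\mu s$. Summing over $s=r,2r,4r,\dots$ until $2s\ge|x-x'|$ gives

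$$|\bar y(x,r)-\bar y(x',r)|\le C\mu(r+|x-x'|)\quad\text{for all }x,x'\in M. \tag{5}$$

Take an $r$-net $\{z_j\}$, and normalize the functions $[\,2-|x-z_j|/r\,]$ to a partition of unity $\pi_j$. These functions are $C/r$-Lipschitz, and at most $C$ of them are non-zero at any point. Put $F=\sum_j\pi_j\,\bar y(z_j,r)$. Then $|F(x)-\bar y(x,r)|\le3\mu r$.

We claim that $F$ is $C\mu$-Lipschitz. For $|x-x'|>r$ this follows from Eqn 5. For $|x-x'|\le r$, apply Eqn 5 to each term of

$$F(x)-F(x')=\sum_j(\pi_j(x)-\pi_j(x'))\,(\bar y(z_j,r)-\bar y(x,r)).$$

Finally, all but a fraction $\eta K^2\le\varepsilon$ of the points of $V_M(x,r)$ have codes within $\mu r$ of $\bar y(x,r)$, and hence within $C\mu r$ of $F(x_v)$. ∎

The exceptional points cannot be avoided. Effective resistances in a three-dimensional grid are bounded, so exchanging the codes of two distant vertices leaves κ bounded. Spectrally similar graphs therefore need not have similar shortest-path distances.

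**Theorem 2 (Topology of encoded memories):** *Let both graphs satisfy assumptions 1–4.*

*(a) Suppose $y_v=f(x_v)$ for a $K$-Lipschitz map $f:M\to N$. Then*
$$|x-x'|\le C\sqrt\kappa\,|f(x)-f(x')|+C\kappa^{3/2}\quad\text{for all }x,x'\in M. \tag{6}$$
*If $\kappa\le c\tau^{2/3}$, then $f$ is a homotopy equivalence.*

*(b) For any pairing of inputs and codes, $\kappa\le c\tau^{1/2}$ implies that $M$ and $N$ are homotopy equivalent.*

Proof: *Step 1: preliminaries.* The unit ball about a vertex contains a neighbor of that vertex. Applying assumption 3 there to the vertex's indicator shows that every weighted degree is at least $1/(2K)$. Testing on the same indicators gives $\alpha,\beta\ge1/(2K)$, and hence $\alpha,\beta\le2K\kappa$.

For $s\ge2$, fix an $s$-net of $N$, and call the balls $V_N(z,s)$ about its points *cells*. Given $\phi\ge0$, let $Z$ be the union of those cells in which φ vanishes on at least half of the points. On such a cell $Q$, the left side of assumption 3 is at least $\sum_Q\phi$. Summing with bounded overlap gives

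$$\sum_{v\in Z}\phi_v\le Cs\sum_{u,v}b_{uv}|\phi_u-\phi_v|. \tag{7}$$

For $\phi=\chi_{x,R}$, only edges meeting $V_M(x,2R)$ contribute. By Cauchy–Schwarz and Eqn 1, the right side is at most $Cs\sqrt\alpha\,|V_M(x,R)|/R$. Taking $R=C_1\sqrt\alpha\,s\ge s$ with $C_1$ large, we obtain, for every $x\in M$:

(★) At least three quarters of the points of $V_M(x,R)$ belong to a cell that has more than half of its points in $V_M(x,2R)$.

*Step 2: an approximate inverse for (a).* Let $\varepsilon>0$ be a small constant, fixed below. Apply Theorem 1 with the graphs exchanged, taking $r=C\kappa/\varepsilon$ and $\lambda=C\sqrt\kappa/\varepsilon$. Choose $C$ so large that $r\ge\max(2,\alpha)$ and $\lambda\ge\max(1,\sqrt\alpha)$. We obtain a λ-Lipschitz map $G$ on $N$. Define

$$D(x)=|x-G(f(x))|,\qquad\Omega(t)=\{v:D(x_v)>t\},\qquad\theta(t)=\max_{y\in N}\frac{|\Omega(t)\cap V_N(y,r)|}{|V_N(y,r)|}.$$

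Then $D$ is $2K\lambda$-Lipschitz and $\theta(\lambda r)\le\varepsilon$. We must upgrade this to a bound on $D$ at every point.

Call a set *$s$-sparse* if it occupies at most half of every ball $V_N(y,s)$. We claim that if $\Omega(t)$ is $s$-sparse, with $s\ge2$, then for every $k\ge1$,

$$\theta(t+2\lambda r/k)\le C_2k^2\,\frac sr\,\theta(t), \tag{8}$$

where $C_2$ does not depend on ε.

Fix $y\in N$, put $\Delta=\lambda r/k$, and set

$$\zeta_v=\min\Big(\Big[2-\frac{|y_v-y|}r\Big],\Big[\frac{D(x_v)-t-\Delta}\Delta\Big]\Big),\qquad \phi_v=\min\Big(\Big[3-\frac{|y_v-y|}r\Big],\Big[\frac{D(x_v)-t}\Delta\Big]\Big).$$

Then $\phi=1$ wherever $\zeta>0$. Both functions vanish outside $S=\Omega(t)\cap V_N(y,3r)$, and $|S|\le C\theta(t)|V_N(y,r)|$.

Across an input edge, φ changes by at most $2Kk/r$, because $f$ is $K$-Lipschitz. Thus $E_A(\phi)\le Ck^2|S|/r^2$. Across a latent edge, $|D(x_u)-D(x_v)|\le\lambda+|x_u-x_v|$, so

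$$|\zeta_u-\zeta_v|\le k/r+[\,|x_u-x_v|/\Delta\,].$$

The left side vanishes unless $\phi=1$ at an endpoint. Eqn 2, with the graphs exchanged, now gives

$$\sum_{u,v}b_{uv}|\zeta_u-\zeta_v|\le C\Big(\frac kr+\frac{\alpha k^2}{r^2}+\frac{\sqrt\alpha}\Delta\Big)|S|\le\frac{Ck^2}{r}|S|.$$

By sparsity, Eqn 7 applies to ζ with $Z=V$. Since $\zeta=1$ on $\Omega(t+2\Delta)\cap V_N(y,r)$, Eqn 8 follows.

*Step 3: removing the exceptional points.* Put $q=\log_2K$. By doubling, for $1\le s\le r$ the set $\Omega(t)$ is $s$-sparse whenever $\theta(t)\le(s/r)^q/(2K)$. Fix ε so small that $\sigma=(2K\varepsilon)^{1/q}$ satisfies $\sigma\le1$ and $C_2\sigma\le4^{-q}$. Define

$$t_0=\lambda r,\qquad t_{j+1}=t_j+2^{1-j}\lambda r,\qquad s_j=4^{-j}\sigma r.$$

The bound $\theta(t_j)\le(s_j/r)^q/(2K)$ holds for $j=0$. If it holds for $j$ and $s_j\ge2$, then Eqn 8 with $k=2^j$ gives $\theta(t_{j+1})\le4^{-q}\theta(t_j)$, so it holds for $j+1$. At the first $j$ with $s_j<2$, the set $\Omega(t_j)$ is 2-sparse. Since $t_j\le5\lambda r$, so is $\Omega(5\lambda r)$.

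Now use (★) with $s=2$. For every $x\in M$, the ball $V_M(x,4C_1\sqrt\alpha)$ contains more than half of some cell, and so contains a point outside $\Omega(5\lambda r)$. Therefore

$$D(x)\le5\lambda r+C\lambda\sqrt\alpha\le C\kappa^{3/2}.$$

Eqn 6 follows from $|x-x'|\le D(x)+\lambda|f(x)-f(x')|+D(x')$.

If $\kappa\le c\tau^{2/3}$, compose $G$ with the retraction of assumption 4 to obtain $G':N\to M$. Then $|G'f(x)-x|\le KD(x)$. Every $y\in N$ is within distance 1 of some code $f(x_v)$, so

$$|fG'(y)-y|\le K^2\lambda+K^2D(x_v)+1\le C\kappa^{3/2}.$$

Both compositions are within τ of the identity. Retracting straight segments gives homotopies to the identity, which proves (a).

*Step 4: proof of (b).* Apply Theorem 1 in both directions, with a small constant ε and a common radius $r=C\kappa$. Since $\kappa\le c\tau^{1/2}$, we may compose with the retractions. This gives $F:M\to N$ and $G:N\to M$, with Lipschitz constants $C\sqrt\beta$ and $C\sqrt\alpha$. Their errors at non-exceptional points are at most $C\sqrt\beta\,r$ and $C\sqrt\alpha\,r$.

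Fix $x\in M$, and use (★) with $s=r$ and $R=C_1\sqrt\alpha\,r$. At most a fraction $C\varepsilon<1/2$ of $V_M(x,R)$ is exceptional for $F$. So some $v\in V_M(x,R)$ is non-exceptional for $F$ and lies in a cell as in (★). That cell contains a point $u\in V_M(x,2R)$ that is non-exceptional for $G$. Hence

$$|F(x)-y_u|\le|F(x)-F(x_v)|+|F(x_v)-y_v|+2r\le C\sqrt\beta\,R,$$

$$|GF(x)-x|\le C\sqrt\alpha\,|F(x)-y_u|+|G(y_u)-x_u|+2R\le C\sqrt\kappa\,R\le C\kappa^2.$$

Symmetrically, $|FG(y)-y|\le C\kappa^2$. Retracting segments again gives the homotopies. ∎

Part (a) covers any layer with Lipschitz activations, provided the latent edges are long enough that $f$ is $K$-Lipschitz in our units.

For part (b), take quasi-uniform $p$-point meshes of two fixed closed manifolds of dimensions $d\ge e$ that are not homotopy equivalent. Every relabeling of their vertices then has

$$\kappa\ge c\,p^{1/(2d)},$$

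where $c$ also depends on the manifolds. Comparing the two lists of eigenvalues gives only order $p^{2/e-2/d}$, which is weaker when $e>4d/5$ and constant when $e=d$.

For $d=e\ge5$, it suffices that the manifolds are not homeomorphic. Ferry [2] proved that for each closed manifold of dimension $d\ge5$ there is $\varepsilon_0>0$ such that every map from it onto a closed $d$-manifold, with fibers of diameter below $\varepsilon_0$, is homotopic to a homeomorphism. The homotopy equivalence $F$ of Step 4 is onto, and before rescaling its fibers have diameter $O(\kappa^2/\tau)$.

**Theorem 3 (Sharpness of the two-thirds threshold):** *There are absolute constants $K,C$ such that, for all large τ, there exist graphs satisfying assumptions 1–4 and a $K$-Lipschitz map $f:M\to N$ with $y_v=f(x_v)$, where $M$ is homeomorphic to $S^2\times[0,1]$, $N$ is a convex body in $\mathbb R^3$, and $\kappa\le C\tau^{2/3}$.*

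Proof: We work at unit scale with a small bandwidth $h$, and discretize at the end. Put $\rho=h^{1/3}$. All constants in this proof are absolute.

*Step 1: the map.* Let $\Sigma=\{\omega\in\mathbb R^3:\|\omega\|_1=1\}$ and $M=\Sigma\times[0,1]$. Give $M$ the measure

$$d\nu=3^{-1/2}(t+\rho)^2\,dt\,d\omega,$$

where $d\omega$ is surface area. The map $z=(t+\rho)\omega$ carries ν to Lebesgue measure on the shell $\rho\le\|z\|_1\le1+\rho$. Define

$$f(\omega,t)=\big(z_1,\ z_2,\ \max(-t,\min(z_3,t))\big).$$

This map is Λ-Lipschitz for an absolute $\Lambda\ge1$. It slides $z$ vertically toward the plane $z_3=0$ by the distance $\max(0,\rho-|z_1|-|z_2|)$. It therefore carries ν to Lebesgue measure on the convex body

$$N=\{y:\|y\|_1\le1+\rho,\ |y_3|\le1\}.$$

The inner boundary $t=0$ is flattened onto the slit $T=\{y:y_3=0,\ |y_1|+|y_2|\le\rho\}$. Off $T$, the inverse of $f$ exists and is locally $C/\rho$-Lipschitz, since $\omega=z/\|z\|_1$ and $\|z\|_1\ge\rho$. We use $f$ to identify the two measure spaces, and write ν for both measures.

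*Step 2: doubling and Poincaré.* For $X\in\{M,N\}$, write $X(x,r)$ for a ball. For $r\le1$, balls in $N$ have measure $\asymp r^3$, and the ball about $(\omega,t)$ in $M$ has measure $\asymp r^3(t+\rho+r)^2$. Both spaces are therefore doubling, uniformly in ρ.

Both also satisfy, for Lipschitz ψ with mean $\bar\psi$ on $X(x,r)$,

$$\int_{X(x,r)}|\psi-\bar\psi|\,d\nu\le Cr\int_{X(x,Cr)}|\nabla\psi|\,d\nu. \tag{9}$$

This is classical for convex bodies and for the fixed Lipschitz sphere Σ. On an interval $I$ with right endpoint $t_1$ and an increasing weight $w$, Fubini's theorem gives $\int_I|\psi-\psi(t_1)|w\le|I|\int_I|\psi'|w$. Varying one factor at a time then proves Eqn 9 on $M$.

Put $h_M=h$ and $h_N=2\Lambda h$. Define

$$J_X(x,x')=\frac{\mathbf 1\{|x-x'|\le h_X\}}{\max\big(\nu(X(x,h_X)),\nu(X(x',h_X))\big)},\qquad\mathcal E_X(\phi)=\iint J_X(x,x')\,|\phi(x)-\phi(x')|^2\,d\nu\,d\nu.$$

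These kernels are symmetric, and their integrals in each variable are at most 1.

Take an $h_X/10$-net $\{z_j\}$ and its partition of unity $\pi_j$, as in Theorem 1. Smooth φ to $\tilde\phi=\sum_j\pi_j\bar\phi_j$, where $\bar\phi_j$ is the mean of φ on $X(z_j,h_X/10)$. The balls that contribute at $x$ lie in $X(x,h_X)$ and have comparable measure. Since $\sum\pi_j=1$ and $\sum\nabla\pi_j=0$, almost everywhere

$$|\tilde\phi(x)-\phi(x)|+h_X|\nabla\tilde\phi(x)|\le C\int J_X(x,x')|\phi(x)-\phi(x')|\,d\nu(x'). \tag{10}$$

Eqns 9 and 10 give the integral form of assumption 3 for $J_X$, at all radii $r\ge h_X$, with factor $Cr/h_X$.

*Step 3: $\mathcal E_M\le C\mathcal E_N$.* If $|x-x'|\le h$, the ball $N(f(x),h_N/2)$ lies within distance $h_N$ of both $f(x)$ and $f(x')$. Averaging the triangle inequality over that ball gives

$$|\phi(x)-\phi(x')|^2\le C\sum_{y\in\{f(x),f(x')\}}\int J_N(y,y')|\phi(y)-\phi(y')|^2\,dy'.$$

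Integrating against $J_M$ proves the claim.

*Step 4: $\mathcal E_N\le Ch^{-2/3}\mathcal E_M$.* Let $\psi=\tilde\phi$ be the smoothing on $M$, and put $\mathcal D=\int_M|\nabla\psi|^2d\nu$. Eqn 10 and Cauchy–Schwarz give

$$h^2\mathcal D\le C\mathcal E_M(\phi),\qquad\mathcal E_N(\phi-\psi)\le4\int|\phi-\psi|^2d\nu\le C\mathcal E_M(\phi).$$

As a function on $N$, ψ is locally Lipschitz off $T$, with one-sided values $\psi^\pm$ on $T$. Integrating along segments, for $|\xi|\le h_N$ we have

$$\int_{N\cap(N-\xi)}|\psi(y+\xi)-\psi(y)|^2dy\le2h_N^2\int_{N\setminus T}|\nabla_y\psi|^2dy+2h_N\int_T|\psi^+-\psi^-|^2.$$

The first integral on the right is at most $C\mathcal D/\rho^2$. For the second, Cauchy–Schwarz and $\int_0^1(s+\rho)^{-2}ds\le1/\rho$ give

$$|\psi(\omega,0)-\psi(\omega,t)|^2\le\frac1\rho\int_0^1(s+\rho)^2|\partial_s\psi(\omega,s)|^2ds.$$

Average this over the fixed space $\Sigma\times[1/2,1]$, where the density of ν is comparable to 1, and apply the $L^2$ Poincaré inequality of that space. With $\bar\psi$ the mean of ψ there, we get $\int_\Sigma|\psi(\omega,0)-\bar\psi|^2d\omega\le C\mathcal D/\rho$. On the inner boundary, $f$ multiplies areas by at most $\rho^2$. Thus $\int_T|\psi^+-\psi^-|^2\le C\rho\mathcal D$.

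Since $J_N\le Ch^{-3}$, integrating over ξ yields

$$\mathcal E_N(\psi)\le C\Big(\frac{h^2}{\rho^2}+h\rho\Big)\mathcal D\le C\Big(\frac1{\rho^2}+\frac\rho h\Big)\mathcal E_M(\phi)=2Ch^{-2/3}\mathcal E_M(\phi). \tag{11}$$

Together with the bound on $\mathcal E_N(\phi-\psi)$, this proves the claim.

*Step 5: a finite dataset.* Partition $M$ into pieces $P_v$ of equal measure and diameter at most $h$, using small congruent triangles in Σ and short intervals of equal weight. Choose $x_v\in P_v$ and put $y_v=f(x_v)$. For $u\ne v$, set

$$a_{uv}=\frac1{\nu(P_u)}\iint_{P_u\times P_v}J_M,\qquad b_{uv}=\frac1{\nu(P_u)}\iint_{f(P_u)\times f(P_v)}J_N.$$

Up to a common factor, $E_A$ and $E_B$ are the restrictions of $\mathcal E_M$ and $\mathcal E_N$ to step functions. Hence $\kappa\le Ch^{-2/3}$.

Degrees are at most 1, and edges in $X$ have length at most $3h_X$. For $r\ge3h_X$, the union of the pieces indexed by $V_X(x,r)$ contains $X(x,2r/3)$ and lies in $X(x,4r/3)$. Taking $3h_X$ as the unit of length in $X$, assumptions 1–3 therefore follow from Step 2, and $f$ becomes $1/2$-Lipschitz.

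Radial projection onto Σ together with clipping of $t$, and nearest-point projection onto $N$, give assumption 4 with $\tau=c/h$. ∎

The two terms in Eqn 11 explain the exponent. Shrinking the cavity to size ρ costs $\rho^{-2}$, and sealing it costs $\rho/h$. The map also identifies two points at distance $\asymp\tau$, so the term $\kappa^{3/2}$ in Eqn 6 is optimal.

For topology that is detected by graph minors, every assumption on the latent sample can be dropped.

**Theorem 4 (Minors of arbitrary latent graphs):** *Let a finite simple graph Γ be drawn without crossings in a compact Euclidean set $M_0$. Let $M=nM_0$, and let $A$ satisfy assumptions 1–3. There is $c>0$, depending only on $K$ and the drawing, such that every connected weighted graph $B$ on $V$ with $\kappa\le cn$ contains Γ as a minor. In particular, the least κ between the $n\times n$ torus grid and a weighted planar graph on the same vertices is $\Theta(n)=\Theta(\sqrt p)$.*

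Proof: Fix $x\in M$ and $r\ge2$. Assign orthonormal vectors to the components of the subgraph of $B$ induced on $V_M(x,2Kr)$, and one further orthonormal vector to all other points. Let $e_v$ be the vector assigned to $v$, and put $\phi=\chi_{x,Kr}$ and $\Phi_v=\phi_ve_v$.

By Eqn 3, $E_B(\Phi)=E_B(\phi)$. Eqns 3 and 1 then give

$$\sum_{u,v}a_{uv}\phi_u^2\|e_u-e_v\|^2\le8\beta E_B(\phi)\le C\kappa|V_M(x,r)|/r^2.$$

Each $\|e_u-e_v\|$ is 0 or $\sqrt2$. By assumption 3, at most a fraction $C\kappa/r$ of the pairs in $V_M(x,r)$ lie in different components. Take $r$ to be a large constant multiple of κ. Then one component $H(x)$ contains all but a fraction $1/(3K^2)$ of $V_M(x,r)$.

If $|x-x'|\le r/2$, doubling shows that $H(x)$ and $H(x')$ share a point of $V_M(x,r/2)$. So for every connected $P\subset M$, the set $H(P)=\bigcup_{x\in P}H(x)$ is connected in $B$. Its inputs lie within distance $2Kr$ of $P$.

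Cut each drawn edge into three arcs. This divides the drawing into closed vertex stars and closed middle arcs. Disjoint pieces are at distance at least $c_0n$, for a constant $c_0>0$ depending on the drawing. For small $c$ this exceeds $4Kr$, so their sets $H(P)$ are disjoint. The set of a middle arc meets the sets of its two stars, and we choose a shortest path within it between those two sets. The star sets and these paths form a Γ minor.

The torus grid with weights $1/4$ satisfies assumptions 1–3 on a flat torus, and $K_5$ can be drawn there. So a planar $B$ has $\kappa>cn$. Conversely, delete the wrap-around edges. By Cauchy–Schwarz, each deleted edge has at most $n-1$ times the energy of the rest of its row or column. The resulting planar grid has $E_B\le E_A\le nE_B$. ∎

**Previous Works:**

The closest continuum results go back to Vodop'yanov and Gol'dshtein [3]. In that theory, changes of variables that induce isomorphisms of Sobolev spaces are quasiconformal or bi-Lipschitz, depending on the exponent. Arendt [4], and Lenz, Schmidt and Wirth [5], recover topology and geometry from an exact intertwining of diffusions. These results have no bandwidth, so they do not address how fast κ may grow as a sample is refined.

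The minimum of κ over vertex relabelings is the objective of the spectrally robust graph isomorphism problem of Kolla, Koutis, Madan and Sinop [6]. They relate it to metric distortion for trees, and give an approximation algorithm for trees of bounded degree. Theorems 2(b) and 4 are topological lower bounds for that objective. Miller and Richter [7] proved lower bounds for tree preconditioners of meshes. Burago, Ivanov and Kurylev [8], and recently Divol [9], work in the opposite direction and deduce spectral closeness from geometric closeness. Divol also uses coarse doubling and Poincaré hypotheses. We know of no earlier theorem that deduces homotopy type from a relative condition number allowed to grow as a power of the resolution.

Several of our tools are borrowed.

- Testing a Dirichlet form on a cutoff times an oscillating function is the idea behind the domination principle for energy measures [10].
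- Eqn 4 is modeled on the Poincaré inequality of De Giorgi, Carriero and Leaci for functions with small jump sets [11].
- Step 3 of Theorem 2 is a De Giorgi iteration.
- Extracting a homotopy class from a map of small mean oscillation follows Brezis and Nirenberg [12].
- The smoothing in Theorem 3 is a standard discretization device [13].
- The upper bound in Theorem 4 is the familiar comparison of a cycle with a path.

**Conclusion**

In the LMD, an identity metric transformation implies equal topology. For Lipschitz layers under assumptions 1–4, homotopy equivalence persists up to condition number $c\tau^{2/3}$, and this is optimal up to the constant. A layer that changes the homotopy type of its data therefore cannot keep a well-conditioned metric transformation as the graphs are refined.

Two questions remain open. For arbitrary pairings, our results place the threshold between $\tau^{1/2}$ and $\tau^{2/3}$ without determining it. The example in Theorem 3 also uses a strongly non-uniform input density, and we do not claim that $2/3$ is optimal when both samples are uniform.
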